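# Iterated Semi-supervised D-Learning: Convergence for Baire-Typical Covariate Densities in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-supervised D-learning imputes outcomes by smoothing along the least squares index and then refitting the residual linearly. The refit supplies a new index, so the two steps can be repeated. We ask whether repetition recovers the whole conditional average treatment effect (CATE), although no step searches for a nonlinear direction. The answer depends on the dimension $p$. Fix any square-integrable CATE on a convex body in $\mathbb R^p$ with $p\ge3$. For a Baire-typical positive continuous covariate density, the population iterates converge weakly to the CATE. If each round also rescales the current fit by one least squares coefficient, they converge in $L^2$. For these densities and bounded outcomes, a sample-split version attains the semi-supervised efficiency bound using only linear regressions and one-dimensional histograms. When $p=2$, for every continuous non-affine CATE, both iterations fail on an open dense set of densities. Typicality refers to the uniform norm, and no rate is obtained for the iteration.

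**KEYWORDS**
Precision medicine, Direct learning, Semi-supervised inference, Projection pursuit, Baire category

## 1 | INTRODUCTION

Precision medicine seeks to match treatments to patient characteristics. An individualized treatment regime can be learned by modeling outcomes [1], by weighted classification [2], or by D-learning [3], which regresses a transformed outcome directly on the covariates. Linear decision functions are easy to interpret, but they usually only approximate the CATE.

Under such misspecification, unlabeled covariates can reduce the variance of the linear coefficients. The reduction is greatest when the missing outcomes are imputed by the true regression function [4,5]. To avoid multivariate smoothing, Li, Zhang and Zhou [6] smooth along the fitted D-learning index and correct the result by regressing its residual on the covariates. Their estimator is efficient when this corrected imputation equals the CATE.

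This paper concerns what happens if one continues. The coefficient of the correction is itself a direction. We may smooth the residual along it, refit, and repeat. Each round costs one linear regression and one univariate smooth. Does the procedure eventually learn the entire CATE?

The procedure is a form of projection pursuit regression [7] with the search for directions removed. Jones [8] proved that projection pursuit converges when each direction achieves a fixed fraction of the best available improvement. Temlyakov [9] allowed the fractions to decrease slowly, and Petrova [10] analyzed a rescaled greedy algorithm. These results do not apply here, because the least squares direction carries no such guarantee. Iterations that update a single index and link, and related constructions with few indices, have been shown to compete with linear predictors under many losses [11,12]. That is a different goal from recovering the regression function.

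There are good reasons to expect a negative answer. For elliptical covariates, the setting in which least squares recovers a single index [13], the procedure stops after one round. In general its successive indices are uncorrelated, which recalls the two-direction zigzag of steepest descent [14]. Moreover, the linear coefficients that drive it always tend to zero, whether or not the residual does.

In this paper, we show that the last property works in the procedure's favor. When the coefficient is tiny, a tiny change in the covariate density can turn the next direction. In three or more dimensions, two such turns lead anywhere, and this rules out a nonzero weak limit of the residuals for a typical density. In two dimensions the next direction is forced, and the procedure typically fails. Nonellipticity, usually treated as a source of bias in dimension reduction [15], is thus what allows linear refits to find nonlinear structure. To our knowledge, this is the first convergence theorem for projection pursuit along the least squares directions of its residuals.

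Section 2 defines the iteration and an estimator based on it. Section 3 states the results, and Section 4 gives examples. Sections 5 and 6 contain extensions and discussion. The proofs are in the supporting information.

## 2 | METHODOLOGY

### 2.1 | Preliminaries

Let $X\in\mathcal X\subset\mathbb R^p$ be the covariates and $\mathbf X=(1,X^T)^T$. Treatment $A\in\{-1,1\}$ is assigned by a fair coin, and the outcome $Y$ has a finite second moment. Put $W=2AY$. Under the usual causal assumptions, $m(x)=E[W\mid X=x]$ is the CATE. D-learning estimates
$$\beta_0=\Gamma^{-1}E[\mathbf XW],\qquad \Gamma=E[\mathbf X\mathbf X^T].$$
We observe an iid labeled sample $\mathcal L$ of size $n$. We also observe an independent iid sample $\mathcal U$ of $N$ covariate vectors from the same population, with $n/N\to0$.

Write $\operatorname{Lin}h$ for the least squares projection of $h$ on affine functions of $X$. Refitting turns an imputation function $\nu$ into $\bar\nu=\nu+\operatorname{Lin}(m-\nu)$. The corresponding semi-supervised estimator has asymptotic variance [4,6]
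$$V(\nu)=V_{\rm eff}+\Gamma^{-1}E[\mathbf X\mathbf X^T(m-\bar\nu)^2]\Gamma^{-1},\tag{1}$$
where $V_{\rm eff}=\Gamma^{-1}E[\mathbf X\mathbf X^T(W-m)^2]\Gamma^{-1}$ is the semi-supervised efficiency bound. For bounded covariates, the excess in (1) tends to zero exactly when $\bar\nu\to m$ in $L^2$.

We keep $m$ fixed and vary the density $f$ of $X$. Write $\langle\cdot,\cdot\rangle_f$ and $\|\cdot\|_f$ for the inner product and norm of $L^2(f)$, and put
$$\Sigma_f=\operatorname{Var}_f(X),\qquad \Pi^f_uh=E_f[h(X)\mid u^TX].$$
We omit $f$ when it is clear.

### 2.2 | Iterated Semi-supervised D-Learning

Start from $\nu_0=E_fm$. Given $\nu_k$, compute
$$r_k=m-\nu_k,\qquad c_k=\operatorname{Cov}_f(X,r_k),\qquad b_k=\Sigma_f^{-1}c_k .$$
If $b_k=0$, stop and keep all later iterates equal to $\nu_k$. Otherwise set $u_k=b_k/|b_k|$ and
$$\tilde r_k=m-a_k\nu_k,\qquad \nu_{k+1}=a_k\nu_k+\Pi_{u_k}\tilde r_k.\tag{2}$$
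We consider two choices of $a_k$.

- The **plain iteration** has $a_k=1$.
- The **rescaled iteration** has $a_0=1$ and $a_k=\langle m,\nu_k\rangle/\|\nu_k\|^2$ for $k\ge1$.

The rescaling device is that of Petrova [10].

*Remark 1.* In either version, $\bar\nu_1$ is the population imputation of Li, Zhang and Zhou [6], and $b_1$ is the slope of their refit. There is no need to add the linear refit between rounds, because the next smoothing step absorbs it.

Two elementary facts will be used repeatedly. First, $\Pi_{u_k}r_{k+1}=0$. Hence $r_{k+1}$ has mean zero and $u_k^Tc_{k+1}=0$, so that
$$u_k^T\Sigma_fu_{k+1}=0.\tag{3}$$
We call two directions satisfying (3) *conjugate*. Second, by Pythagoras' theorem,
$$e_k:=\|r_k\|^2-\|r_{k+1}\|^2=\|r_k-\tilde r_k\|^2+\|\Pi_{u_k}\tilde r_k\|^2 .$$
Since $\operatorname{Lin}r_k$ is a function of $u_k^TX$, this gives
$$\|r_k-r_{k+1}\|^2\le2e_k,\qquad b_k^T\Sigma_fb_k\le\|\Pi_{u_k}r_k\|^2\le2e_k.\tag{4}$$
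Thus $c_k\to0$. If $b_0\ne0$, then $\|r_k\|<\|m\|$ for $k\ge1$, so $\nu_k\neq0$ and $a_k$ is well defined.

For estimation, suppose that $|W|\le M$ with $M$ known. Put $k_n=\lceil\log n\rceil$, and set aside $2k_n+2$ batches of $\lfloor n^{3/4}\rfloor$ labeled observations each.

1. Estimate $\nu_0$ from one batch and run $k_n$ rounds of the rescaled iteration. Each round estimates $b_k$ and $a_k$ by least squares on a fresh batch. On a second fresh batch it replaces $\Pi_{u_k}$ by a histogram regression with bin width $n^{-1/4}$. Empty bins receive zero. If a direction or coefficient is undefined, the fit is left unchanged.
2. Truncate the resulting fits to $[-M,M]$. Let $\hat\nu$ be the one with the smallest squared error on the last batch.
3. Regress $W-\hat\nu$ on $\mathbf X$ in the rest of $\mathcal L$, obtaining $\hat\theta$. Regress $\hat\nu+\mathbf X^T\hat\theta$ on $\mathbf X$ in $\mathcal U$, obtaining $\hat\beta_{it}$.

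## 3 | THEORETICAL RESULTS

**Assumption 1.** (i) $\mathcal X$ is compact and convex with nonempty interior, and $p\ge2$. (ii) $m\in L^2=L^2(\mathcal X,dx)$. (iii) $f$ belongs to the space $\mathcal F$ of strictly positive continuous densities on $\mathcal X$.

We give $\mathcal F$ the uniform norm. It is an open subset of a complete metric space, so Baire's theorem applies. A subset is *residual* if it contains a countable intersection of open dense sets. Residual sets are dense, and a property is *typical* if it holds on such a set. Assumption 1 is in force throughout.

Three lemmas precede the main theorem. They apply to both iterations.

**Lemma 1.** *Let $u_j\to u$ be unit vectors and let $h_j\to h$ in $L^2$. Then $\Pi^{f_j}_{u_j}h_j\to\Pi^f_uh$ in $L^2$ in each of the following cases:*

*(i) $f_j\to f$ in $\mathcal F$;*

*(ii) $f_j=f\{1+\chi_j\cos(\omega_jv_j^Tx)\}\in\mathcal F$, where $\chi_j\to\chi$ uniformly, $\|\chi\|_\infty<1$, $\omega_j\to\infty$, and the unit vectors $v_j$ converge to $v\ne\pm u$.*

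Let $D_k$ be the set of densities for which $b_0,\ldots,b_{k-1}\neq0$, with $D_0=\mathcal F$. By Lemma 1(i) and induction, $D_k$ is open and the maps $f\mapsto r_i,\tilde r_i,b_i$, $i\le k$, are continuous on it. Call $f$ *$k$-regular* if $b_0,\ldots,b_k$ are nonzero and pairwise nonparallel. This is also an open condition.

Let $\mathcal C$ be the space of continuous functions with compact support in the interior of $\mathcal X$. For $\chi\in\mathcal C$, define
$$B^f_u(r,\chi)=\tfrac12E_f\big[r\chi\operatorname{Cov}_f(X,\chi\mid u^TX)\big].\tag{5}$$
This vector is orthogonal to $u$, and it is homogeneous of degree two in $\chi$.

**Lemma 2.** *Let $f$ be $k$-regular, and let $\chi\in\mathcal C$ with $\|\chi\|_\infty<1/2$. For all large $\omega$ there is $f_\omega\in D_{k+1}$ with $\|f_\omega-f\|_\infty\le2\|f\|_\infty\|\chi\|_\infty$ such that, as $\omega\to\infty$,*
$$\Sigma_{f_\omega}\to\Sigma_f,\qquad u_i(f_\omega)\to u_i(f)\quad(i\le k),$$
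$$c_{k+1}(f_\omega)\to c_{k+1}(f)-B^f_{u_k(f)}(r_{k+1}(f),\chi),$$
$$\limsup\|r_{k+1}(f_\omega)-r_{k+1}(f)\|_f\le\|\chi\|_\infty\|r_{k+1}(f)\|_f .$$

**Lemma 3.** *Suppose that $r\in L^2$ is nonzero and $\Pi^f_ur=0$. Then the lines spanned by the nonzero vectors $B^f_u(r,\chi)$, $\chi\in\mathcal C$, are dense among the lines in $u^\perp$.*

*Remark 2.* Lemma 2 perturbs the density by a fast oscillation along $u_k$. The earlier rounds smooth along other directions and average it away. Round $k$ sees it in both the conditional mean of the residual and the conditional mean of $X$, and the product of these two oscillations shifts the next refit. The bound on the perturbation depends neither on $k$ nor on the angles between earlier directions. Products of oscillations are familiar from lower bounds such as that of Robins and Ritov [16]. Combining oscillatory perturbations with Baire's theorem is an idea from the theory of differential inclusions [17,18].

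**Theorem 1.** *Let $p\ge3$. For every $m\in L^2$ there is a residual set $\mathcal G_m\subset\mathcal F$ such that the following hold for each $f\in\mathcal G_m$.*

*(a) The plain iterates converge weakly to $m$. Consequently, the least squares projection of $m$ on the span of $\nu_0,\ldots,\nu_k$ converges to $m$ in $L^2$.*

*(b) The rescaled iterates converge to $m$ in $L^2$, and $V(\nu_k)\to V_{\rm eff}$.*

**Theorem 2.** *Let $p=2$, and let $m$ be continuous and not affine. There is an open dense set of $f\in\mathcal F$ on which neither iteration converges weakly to $m$, and on which both satisfy $\inf_k\|m-\bar\nu_k\|_f>0$.*

**Theorem 3.** *Let $p\ge3$, $f\in\mathcal G_m$, $|W|\le M$ and $n/N\to0$. Then*
$$\sqrt n(\hat\beta_{it}-\beta_0)\xrightarrow{d}N_{p+1}(0,V_{\rm eff}).$$

*Remark 3.* Theorem 1 imposes no smoothness or index structure on $m$. Together with Theorem 2, it shows that for every continuous non-affine CATE and $p\ge2$, the rescaled iteration typically converges to the CATE if and only if $p\ge3$. Theorem 3 is a pointwise statement. Multivariate smoothers can also attain the bound [4]; the point here is that repeated one-dimensional smoothing attains it without a direction search.

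## 4 | EXAMPLES

The following exact calculations show that some densities must be excluded in every dimension.

### 4.1 | Symmetric Designs

Suppose that $X$ is centered and elliptical, and that $b_0\neq0$. Then $E[X\mid u^TX]=\Sigma u\,u^TX/(u^T\Sigma u)$. Since $c_0$ is parallel to $\Sigma u_0$,
$$c_1=c_0-\Sigma u_0\frac{u_0^Tc_0}{u_0^T\Sigma u_0}=0.$$
The iteration stops after one round, whatever $m$ is.

Nonellipticity alone is not enough. Suppose that $X$ is centered and its law is invariant under all orthogonal maps fixing one axis. Let $P$ be a plane containing that axis and $c_0$. The matrix $\Sigma$ preserves $P$. By reflection symmetry, every function of the projection of $X$ on $P$ has its covariance with $X$ in $P$. Induction shows that all $b_k$ lie in $P$, so the iterates depend on only two linear coordinates.

### 4.2 | Uniform Covariates on a Cube

Li, Zhang and Zhou [6] simulate covariates uniform on $[-5,5]^p$, with single-index effects whose index coefficients are $\pm1$. By symmetry, the least squares slope is then parallel to the true index, and one round suffices.

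Unequal coefficients behave differently. If $\sigma^2$ is the variance of one coordinate, then
$$E[X_i(\alpha^TX)^3]=\sigma^4\alpha_i\left(3|\alpha|^2-\tfrac65\alpha_i^2\right).$$
For $p=2$ and $m=(x_1+2x_2)^3$, the vectors $b_0$ and $c_0$ are therefore parallel to $(23,34)^T$. This direction is neither parallel nor orthogonal to $(1,2)^T$. By (S5) below, no number of rounds approaches $m$, even though $m$ is a monotone single-index function.

Now let $p\ge3$ and $m=\sum_i(x_i+x_i^2)$. Permutation symmetry makes both $c_0$ and $c_1$ multiples of $(1,\ldots,1)^T$. Since $u_0^Tc_1=0$, the iteration stops after one round with a nonzero residual. By Theorem 1, there are densities arbitrarily close to the uniform one for which the rescaled iteration converges to $m$.

## 5 | EXTENSIONS

### 5.1 | Smooth Densities and Varying Effects

Let $p\ge3$, and fix $m$ and $\varepsilon>0$. Consider the densities $f$ such that, for some $k$, we have $f\in D_k$ and the rescaled iteration has $\|r_k\|_f<\varepsilon$. This set is open and contains $\mathcal G_m$. It therefore contains a dense set of polynomial densities. Thus any prescribed accuracy is reached on smooth densities arbitrarily close to a given one.

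The set of pairs $(f,m)$ for which the rescaled iteration converges to $m$ is Borel, since the iterates are Borel functions of the pair. The Kuratowski–Ulam theorem [19] says that a Borel subset of a product of Polish spaces is residual exactly when its typical section in either variable is residual. Hence, when $p\ge3$, a typical density also works for a typical $m\in L^2$.

### 5.2 | Unequal Assignment Probabilities

For a known propensity score bounded away from zero and one, take $W=AY/\pi(A,X)$. The proofs use only $m$, $f$ and, for Theorem 3, the bound on $W$. All three theorems therefore remain valid. They apply equally to ordinary semi-supervised regression.

## 6 | DISCUSSION

Repeating the smoothing and refitting steps of semi-supervised D-learning typically recovers the CATE in three or more dimensions, weakly for the plain iteration and in $L^2$ after rescaling. In two dimensions it typically fails for every continuous non-affine CATE.

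The result has limits. Baire typicality is not a probability statement, and a typical continuous density is rough. The theorem does not certify any particular density and gives no bound on the number of rounds. We have not determined whether the plain iteration typically converges in norm, or whether Theorem 1 holds in a $C^1$ or Hölder topology. The latter would need a different argument, because the frequency in Lemma 2 is uncontrolled.

## SUPPORTING INFORMATION

Functions on $\mathcal X$ are extended by zero. For $\phi\in L^1$, let $R_u\phi(s)$ be the integral of $\phi$ over the hyperplane $\{u^Tx=s\}$. Then $\|R_u\phi\|_1\le\|\phi\|_1$. Continuity of rotations on $L^1$ shows that $u\mapsto R_u\phi$ is continuous into $L^1(\mathbb R)$.

### S.1 | Proof of Lemma 1

We first show that, for every bounded $h$,
$$R_{u_j}(hf_j)\to R_u(hf)\quad\text{in }L^1(\mathbb R).\tag{S1}$$
This is immediate in case (i). In case (ii), let $\eta_j$ be the length of the projection of $v_j$ on $u_j^\perp$. It is eventually bounded away from zero. For smooth compactly supported $\phi$, integration by parts within each hyperplane gives
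$$\big\|R_{u_j}\{\phi\cos(\omega_jv_j^Tx)\}\big\|_1\le\frac{\|\nabla\phi\|_1}{\omega_j\eta_j}\to0.$$
By density, the left side tends to zero for every $\phi\in L^1$. Taking $\phi=hf\chi$ and using $\chi_j\to\chi$ proves (S1).

For large $j$, the $f_j$ are bounded above and away from zero uniformly in $j$. The operators $\Pi^{f_j}_{u_j}$ are thus uniformly bounded on $L^2$, and it suffices to treat a fixed bounded $h$. Write $\Pi^{f_j}_{u_j}h=g_j(u_j^Tx)$ and $\Pi_u^fh=g(u^Tx)$, with $g_j$ and $g$ compactly supported and bounded by $\|h\|_\infty$. By (S1),
$$\int|g_j-g|\,R_{u_j}f_j\,ds\le\|R_{u_j}(hf_j)-R_u(hf)\|_1+\|h\|_\infty\|R_{u_j}f_j-R_uf\|_1\to0.$$
Thus $g_j(u_j^Tx)-g(u_j^Tx)\to0$ in $L^1(\mathcal X)$.

Also $g(u_j^Tx)\to g(u^Tx)$ in $L^1(\mathcal X)$. To see this, approximate $g$ in $L^1(\mathbb R)$ by continuous functions, and use that hyperplane sections of $\mathcal X$ have bounded volume. Boundedness upgrades the convergence to $L^2$. ∎

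### S.2 | Proof of Lemma 2

Quantities without an argument are computed at $f$.

*The perturbation.* For a unit vector $v$, put $\chi_v=\chi-\Pi_v^f\chi$. We have $\Pi_v^f\chi=g(v,v^Tx)$, where $g(v,s)=R_v(\chi f)(s)/R_vf(s)$.

The function $g$ is continuous. Indeed, a hyperplane meeting the interior of $\mathcal X$ meets its boundary in a set of zero $(p-1)$-dimensional measure. At such $(v,s)$ the numerator and denominator are continuous, and the denominator is positive. Every other $(v,s)$ lies in the open set where the hyperplane misses the support of $\chi$, and there we take $g=0$.

It follows that $v\mapsto\chi_v$ is continuous in the uniform norm, with $\|\chi_v\|_\infty\le2\|\chi\|_\infty<1$. Define
$$f_{\omega,v}=f\{1+\chi_v\cos(\omega v^Tx)\}.$$
Since $\Pi^f_v\chi_v=0$, this is a member of $\mathcal F$, and it gives $v^TX$ the same law as $f$ does. Consequently,
$$\Pi_v^{f_{\omega,v}}h=\Pi_v^fh+\cos(\omega v^Tx)\,\Pi_v^f(h\chi_v).\tag{S2}$$

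*Alignment with round $k$.* By regularity, there is a small closed spherical cap $C$ centered at $u_k$ that contains none of the $\pm u_i$, $i<k$. Let $\omega_j\to\infty$ and $v_j\to v$ in $C$. By the Riemann–Lebesgue lemma,
$$\int\phi_jf_{\omega_j,v_j}\to\int\phi f\quad\text{whenever }\phi_j\to\phi\text{ in }L^1.$$
This, Lemma 1(ii) and induction show that the covariance matrix and all $r_i,\tilde r_i,b_i$ with $i\le k$, computed at $f_{\omega_j,v_j}$, converge to their values at $f$. Lemma 1(ii) applies because these quantities involve smoothing only in rounds $0,\ldots,k-1$.

By compactness, the convergence is uniform over $v\in C$. For large $\omega$, therefore, $f_{\omega,v}\in D_{k+1}$ for all $v\in C$, and $v\mapsto u_k(f_{\omega,v})$ is a continuous map of $C$ into itself. Brouwer's theorem gives a fixed point $v_\omega$, and necessarily $v_\omega\to u_k$. Set $f_\omega=f_{\omega,v_\omega}$.

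*The next refit.* Under $f_\omega$, round $k$ smooths exactly along $v_\omega$. By (S2) and Lemma 1(i),
$$r_{k+1}(f_\omega)=r_{k+1}-z\cos(\omega v_\omega^Tx)+o_{L^2}(1),\tag{S3}$$
where
$$z=\Pi_{u_k}^f(\tilde r_k\chi_{u_k})=\Pi^f_{u_k}(r_{k+1}\chi).$$
The last equality holds because both sides equal $\operatorname{Cov}_f(\tilde r_k,\chi\mid u_k^TX)$. Since $\|z\|_f\le\|\chi\|_\infty\|r_{k+1}\|_f$, the residual bound follows.

Finally, $c_{k+1}(f_\omega)=\int x\,r_{k+1}(f_\omega)f_\omega\,dx$. Substitute (S3). Terms containing one cosine vanish in the limit, and the squared cosine averages to $1/2$. The limit is
$$c_{k+1}-\tfrac12E_f[X\chi_{u_k}z]=c_{k+1}-B^f_{u_k}(r_{k+1},\chi),$$
where the equality follows by conditioning on $u_k^TX$. ∎

### S.3 | Proof of Lemma 3

Let $S=u^TX$ have density $\rho$. Let $E_s$ denote expectation on the section $\mathcal X\cap\{u^Tx=s\}$, with density proportional to $f$. Choose a countable uniformly dense subset $\Psi$ of $\mathcal C$. For $\psi\in\Psi$, the function
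$$G_\psi(s)=\rho(s)\,E_s[r\psi]\operatorname{Cov}_s(X,\psi)$$
is integrable. Since $r\neq0$, we can choose $s_0$ in the interior of the range of $S$ such that $r$ is nonzero and square-integrable on that section, and $s_0$ is a Lebesgue point of every $G_\psi$.

The linear map $L\psi=\operatorname{Cov}_{s_0}(X,\psi)$ from $\mathcal C$ to $u^\perp$ is continuous. It is onto: if $y\in u^\perp$ annihilates its range, then $y^TX$ is constant on the section, so $y=0$. The linear functional $\psi\mapsto E_{s_0}[r\psi]$ is continuous and nonzero, so it is nonzero on an open dense subset of $\mathcal C$.

Hence, for every nonempty open $O\subset u^\perp\setminus\{0\}$, some $\psi\in\Psi$ has $L\psi\in O$ and $E_{s_0}[r\psi]\ne0$. Then $G_\psi(s_0)$ is a nonzero multiple of a vector in $O$.

Take a continuous compactly supported $\phi$ with $\int\phi^2=1$, and put $\chi_h=\phi((S-s_0)/h)\psi\in\mathcal C$. As $h\downarrow0$,
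$$\frac2hB_u^f(r,\chi_h)=\frac1h\int\phi^2\Big(\frac{s-s_0}h\Big)G_\psi(s)\,ds\to G_\psi(s_0).$$
This proves the density of the lines. ∎

### S.4 | Proof of Theorem 1

A constant $m$ is fitted by $\nu_0$, so assume that $m$ is nonconstant. We treat either iteration and intersect the two residual sets at the end.

*Step 1. Directions typically do not repeat.* Let $G_k$ be the union of the set of $k$-regular densities and the interior of $\{f:r_k(f)=0\}$. It is open. We show by induction that it is dense.

Suppose that $c_0(f)=0$. The function $\zeta=(X-E_fX)(m-E_fm)$ then has mean zero and is not identically zero. Choose a continuous $\psi$ with $E_f\psi=0$ and $E_f[\psi\zeta]\ne0$. The derivative of $c_0(f(1+t\psi))$ at $t=0$ is $E_f[\psi\zeta]$. Thus $G_0$ is dense.

Suppose that $G_k$ is dense, and let $O$ be a nonempty open set. After shrinking $O$, either $r_k=0$ throughout $O$ or every member of $O$ is $k$-regular. If $r_{k+1}=0$ throughout $O$, then $O\subset G_{k+1}$. Otherwise choose a $k$-regular $f\in O$ with $r_{k+1}\ne0$.

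Since $\dim u_k^\perp\ge2$, Lemma 3 gives $\chi$ such that $B=B^f_{u_k}(r_{k+1},\chi)$ lies on none of the lines $\mathbb R\Sigma_fu_i$, $i\le k$. The line $t\mapsto c_{k+1}-tB$ meets each of them at most once. So $c_{k+1}-tB$ avoids them for all small $t>0$. Lemma 2, applied to $\sqrt t\chi$ with $t$ small and then $\omega$ large, gives a $(k+1)$-regular density in $O$.

Put $G=\bigcap_kG_k$. This set is residual, and every $f\in G$ with $r_k(f)\ne0$ is $k$-regular.

*Step 2. Nearby densities typically cannot do better.* For rational $q>0$, let
$$O_q=\bigcup_k\{f\in D_k:\|r_k(f)\|_f<q\}.$$
Each $O_q$ is open, so its boundary is nowhere dense. Remove all these boundaries from $G$, and fix $f$ in the remaining residual set. Write $F=\lim_k\|r_k(f)\|_f$. We claim that
$$f_j\to f,\quad f_j\in D_{k_j}\quad\Longrightarrow\quad\liminf_j\|r_{k_j}(f_j)\|_{f_j}\ge F.\tag{S4}$$
Otherwise $f$ lies in the closure of some $O_q$ with $q<F$. As $f$ is not on its boundary, $f\in O_q$, which contradicts the definition of $F$.

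If some $r_k(f)$ vanishes, there is nothing more to prove. Assume henceforth that none does, so that $f$ is $k$-regular for every $k$.

*Step 3. Attainable directions.* Suppose that a subsequence of $r_k(f)$ converges weakly to some $r\ne0$. By (4), $\operatorname{Cov}_f(X,r)=0$.

Call a unit vector $u$ *attainable* if there are integers $k_j$ and $k_j$-regular densities $f_j\in G$ such that
$$f_j\to f,\qquad u_{k_j}(f_j)\to u,\qquad r_{k_j}(f_j)\rightharpoonup r,\qquad\|r_{k_j}(f_j)\|_{f_j}\to F.$$
Taking $f_j=f$ and using compactness of the sphere shows that some $u$ is attainable.

Fix an attainable $u$, and abbreviate $w_j=u_{k_j}(f_j)$ and $h_j=r_{k_j+1}(f_j)$. Since $f_j\in D_{k_j+1}$, (S4) forces the decrement $e_{k_j}(f_j)$ to tend to zero. By (4),
$$h_j\rightharpoonup r,\qquad\|h_j\|_{f_j}\to F,\qquad c_{k_j+1}(f_j)\to\operatorname{Cov}_f(X,r)=0.$$
For every $\phi\in L^2$, we have $\langle h_j,\Pi^{f_j}_{w_j}\phi\rangle_{f_j}=0$. Lemma 1(i) allows passage to the limit. Therefore $\Pi^f_ur=0$ for every attainable $u$.

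*Step 4. Steering.* Keep this notation, and let $\chi\in\mathcal C$ satisfy $B=B^f_u(r,\chi)\neq0$. By Lemma 1(i), the conditional covariance in (5) converges in $L^2$ along $(f_j,w_j)$. Since $h_j\rightharpoonup r$,
$$B^{f_j}_{w_j}(h_j,\chi)\to B.$$
Choose $t_j>0$ with $t_j\to0$ and $|c_{k_j+1}(f_j)|/t_j\to0$. Apply Lemma 2 to $f_j$ and $\sqrt{t_j}\chi$, taking the frequency large enough for each $j$. We obtain $f_j'\in D_{k_j+1}$ with
$$f_j'\to f,\qquad\|r_{k_j+1}(f_j')-h_j\|_{L^2}\to0,\qquad c_{k_j+1}(f_j')/t_j\to-B.$$

The iterates through index $k_j+1$ are continuous on the open set $D_{k_j+1}$. We may therefore move each $f_j'$ into the dense set $G$ while preserving these three limits. For large $j$, the residual $r_{k_j+1}(f_j')$ is nonzero, so $f_j'$ is $(k_j+1)$-regular. Hence $-\Sigma_f^{-1}B/|\Sigma_f^{-1}B|$ is attainable.

By Lemma 3, it follows that the lines spanned by attainable vectors include a dense subset of the lines conjugate to any attainable vector.

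*Step 5. Conclusion.* Let $u$ be attainable and let $w$ be any direction. Since $p\ge3$, some direction $v$ is conjugate to both. By Step 4, there are attainable lines arbitrarily close to $\mathbb Rv$. Their conjugate hyperplanes pass arbitrarily close to $w$. A second application of Step 4 gives attainable lines arbitrarily close to $\mathbb Rw$.

By Step 3 and Lemma 1(i), $\Pi^f_wr=0$ for every $w$. The Fourier transform of $rf$ thus vanishes identically, contradicting $r\ne0$. Since the residuals are bounded in $L^2$, we conclude that $r_k\rightharpoonup0$.

A closed linear subspace is weakly closed, so $m$ lies in the closed span of the iterates. This completes (a).

For the rescaled iteration, $\langle\tilde r_k,\nu_k\rangle=0$ when $k\ge1$, and $\|\tilde r_k-r_k\|^2\le e_k\to0$. Hence
$$\|\tilde r_k\|^2=\langle\tilde r_k,m\rangle\to0,$$
so $\|r_k\|\to0$. Since $\|m-\bar\nu_k\|\le\|r_k\|$, equation (1) gives (b). ∎

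### S.5 | Proof of Theorem 2

Since $m$ is not affine, some smooth $\phi$ with compact support in the interior of $\mathcal X$ has $H=\int m\nabla^2\phi\,dx\ne0$. Let $J$ be rotation through a right angle, and put $\Delta(f)=(Jb_0)^THc_0$.

If $b_0\ne0$, relation (3) forces the directions to alternate between the lines spanned by $b_0$ and $Jc_0$. Every $\nu_k$ is therefore the sum of a function of $b_0^Tx$ and a function of $(Jc_0)^Tx$. The distributional derivative $\partial_{Jb_0}\partial_{c_0}$ annihilates such sums and all affine functions. Thus, for every $k$,
$$\int(m-\nu_k)\,\partial_{Jb_0}\partial_{c_0}\phi\,dx=\int(m-\bar\nu_k)\,\partial_{Jb_0}\partial_{c_0}\phi\,dx=\Delta(f).\tag{S5}$$
Both conclusions follow whenever $\Delta(f)\neq0$, which is an open condition.

It remains to prove density. The quantity $\Delta(f)\det\Sigma_f$ is a polynomial in finitely many integrals of continuous functions against $f$. Suppose that it vanishes on a nonempty open set. By restriction to line segments, it vanishes on the convex set $\mathcal F$. By weak approximation, it vanishes for every probability measure on $\mathcal X$.

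Apply this to measures with positive weights $\pi_1,\pi_2,\pi_3$ at three noncollinear points $x_1,x_2,x_3$. The least squares slope $b$ is the gradient of the affine interpolant of $m$, whatever the weights. The covariance matrices
$$\Sigma=\sum_{i<j}\pi_i\pi_j(x_i-x_j)(x_i-x_j)^T$$
span all symmetric $2\times2$ matrices as the weights vary. So $(Jb)^TH\Sigma b=0$ for every symmetric $\Sigma$, which gives $HJb=0$. Since $H\ne0$, all these interpolating gradients lie on one line $\mathbb R\alpha$.

Fix $x_1,x_2\in\mathcal X$ with $\alpha^Tx_1\ne\alpha^Tx_2$. Their values of $m$ determine one affine function of $\alpha^Tx$. By varying $x_3$, we see that $m$ agrees with this function off the line through $x_1$ and $x_2$. By continuity it agrees everywhere, a contradiction. ∎

### S.6 | Proof of Theorem 3

We first show, for each fixed $k$ with $f\in D_k$, that
$$\|\hat\nu_k-\nu_k\|_f=o_p(1),\qquad\|\hat\nu_k\|_\infty=O_p(1).$$
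This is clear for $k=0$. Suppose that it holds at $k$ and that $b_k\ne0$. Chebyshev's inequality, conditional on the earlier batches, gives $\hat u_k\to u_k$ and $\hat a_k\to a_k$ in probability.

Consider a histogram with $K$ bins, fitted to $n_0$ responses bounded by $M'$. Its expected squared $L^2(f)$ distance from the binwise conditional mean is at most $3M'^2K/n_0$. Indeed, a bin of probability $\pi$ and count $T$ contributes at most
$$\pi M'^2\big\{E[T^{-1}1\{T>0\}]+(1-\pi)^{n_0}\big\}\le3M'^2/n_0.$$
Here $K/n_0=O(n^{-1/2})$ and $M'=O_p(1)$.

The binwise mean is the projection of $\Pi_{\hat u_k}(m-\hat a_k\hat\nu_k)$ on step functions of $\hat u_k^TX$. By Lemma 1(i), the function being projected converges in probability to $\Pi_{u_k}\tilde r_k$. This limit can be approximated in $L^2$ by Lipschitz functions of $u_k^TX$, and the bin width tends to zero. The binwise mean therefore has the same limit. The histogram is bounded by $M'$, so the induction is complete.

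By Theorem 1(b), for every $\varepsilon>0$ some fixed $k$ has $f\in D_k$ and $\|\nu_k-m\|_f<\varepsilon$. Truncation cannot increase the distance to $m$. Hoeffding's inequality and a union bound over the $k_n+1$ candidates show that validation adds only $o_p(1)$ to the smallest squared error. Hence $\|\hat\nu-m\|_f=o_p(1)$.

Condition on the batches, and let $n'=n-o(n)$ be the number of remaining labeled observations. The estimator $\hat\beta_{it}$ is the sum of two least squares coefficients: that of $\hat\nu$ in $\mathcal U$, and that of $W-\hat\nu$ in the remaining labeled data. Their population values sum to $\beta_0$.

The first has error $O_p(N^{-1/2})=o_p(n^{-1/2})$. The population residual of the second is $W-\hat\nu-\operatorname{Lin}(m-\hat\nu)$, which differs from $W-m$ by $o_p(1)$ in $L^2$. The normal equations and Chebyshev's inequality give
$$\sqrt n(\hat\beta_{it}-\beta_0)=\frac1{\sqrt{n'}}\sum_{i=1}^{n'}\Gamma^{-1}\mathbf X_i\{W_i-m(X_i)\}+o_p(1).$$
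The central limit theorem completes the proof. ∎

## REFERENCES

1. Qian M, Murphy SA. Performance guarantees for individualized treatment rules. *The Annals of Statistics.* 2011;39:1180–1210.
2. Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association.* 2012;107:1106–1118.
3. Qi Z, Liu Y. D-learning to estimate optimal individual treatment rules. *Electronic Journal of Statistics.* 2018;12:3601–3638.
4. Chakrabortty A, Cai T. Efficient and adaptive linear regression in semi-supervised settings. *The Annals of Statistics.* 2018;46:1541–1572.
5. Gunn K, Lu W, Song R. Adaptive semi-supervised inference for optimal treatment decisions with electronic medical record data. arXiv:2203.02318. 2022.
6. Li X, Zhang S, Zhou Y. Semi-supervised D-learning for optimal individual treatment regimes. Manuscript.
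7. Friedman JH, Stuetzle W. Projection pursuit regression. *Journal of the American Statistical Association.* 1981;76:817–823.
8. Jones LK. On a conjecture of Huber concerning the convergence of projection pursuit regression. *The Annals of Statistics.* 1987;15:880–882.
9. Temlyakov VN. Weak greedy algorithms. *Advances in Computational Mathematics.* 2000;12:213–227.
10. Petrova G. Rescaled pure greedy algorithm for Hilbert and Banach spaces. *Applied and Computational Harmonic Analysis.* 2016;41:852–866.
11. Hu L, Tian K, Yang C. Omnipredicting single-index models with multi-index models. arXiv:2411.13083. 2024.
12. Bateni M, Hadizadeh Z, Hajiaghayi M, JafariRaviz M, Taherijam S. Omniprediction with the minimum number of linear scores. arXiv:2611.30625. 2026.
13. Li KC, Duan N. Regression analysis under link violation. *The Annals of Statistics.* 1989;17:1009–1052.
14. Akaike H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics.* 1959;11:1–16.
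15. Li B, Dong Y. Dimension reduction for nonelliptically distributed predictors. *The Annals of Statistics.* 2009;37:1272–1298.
16. Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine.* 1997;16:285–319.
17. Kirchheim B. *Rigidity and Geometry of Microstructures.* Lecture notes, Max Planck Institute for Mathematics in the Sciences, Leipzig; 2003.
18. De Lellis C, Székelyhidi L. The Euler equations as a differential inclusion. *Annals of Mathematics.* 2009;170:1417–1436.
19. Kechris AS. *Classical Descriptive Set Theory.* Springer; 1995. Theorem 8.41.
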